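# Efficiency of the maximum likelihood estimator and the quadratic structure of the likelihood random field in every dimension

Claude

*Autonomous unpublished manuscript*

*Summary.* The quasi-likelihood analysis derives the asymptotic equivalence of the maximum likelihood estimator (MLE) and the Bayesian estimator from local asymptotic quadraticity. This paper gives a converse for a parameter of any dimension and with mixed convergence rates. We work in the Ibragimov–Has'minskii scheme, with a limit likelihood field that is the same along all local alternatives. The limit is assumed to be stable under independent replication, as it is for independent and identically distributed observations with regularly varying rates. It is also assumed to be positive or to have a unique maximum point. No smoothness is required. We prove that the two estimators are equivalent if and only if the limit log likelihood is quadratic in $e^u-1$ and its information matrix satisfies a trace condition. The exponential is taken in a commutative nilpotent algebra on the local parameter space. If the optimal risk is finite, the same condition characterizes efficiency of the MLE under quadratic loss. It reduces to mixed normality in dimension at most three, and for comparable rates. In every dimension from four on, there are models with a non-quadratic limit in which the MLE is efficient under quadratic loss.

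*Keywords and phrases.* Ibragimov–Has'minskii theory, quasi-likelihood analysis, asymptotic efficiency, locally asymptotically quadratic random field, mixed rates, nilpotent algebra.

## 1 Introduction

In the program of Ibragimov, Has'minskii and Kutoyants [8, 11], the limits of estimators are read off the limit $\mathbb Z$ of the likelihood random field. The MLE tends to a maximum point of $\mathbb Z$, and the Bayesian estimator tends to its barycenter. The quasi-likelihood analysis of Yoshida [16, 17] carries out this program for locally asymptotically quadratic (LAQ) fields. There the two points coincide, and in the mixed normal case both estimators are efficient (Jeganathan [9]).

It is pointed out in [17] that the theory need not be tied to the LAQ property. For the familiar non-quadratic fields, however, the MLE is no longer efficient. For the Brownian change-point field, its limiting variance is $26$, against $16\zeta(3)$ for the Bayesian estimator (Rubin and Song [13]). See also Dachian [2] for Poisson type fields, Hirano and Porter [4] for parameter-dependent support, and Grønneberg et al. [3] for jump regression.

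The aim of this paper is to determine, in every dimension, the limit fields for which the MLE is efficient under quadratic loss. Under Conditions [E1]–[E4] below and finiteness of the optimal risk, they are exactly the fields

$$\mathbb Z(u)\ \propto\ \exp\Big(\Delta[e^u-1]-\tfrac12\Gamma\big[(e^u-1)^{\otimes2}\big]\Big),\qquad \sum_{i,j}(\Gamma^{-1})_{ij}\,e_ie_j=0 .$$

Here $(e_i)$ is the standard basis, and the products and the exponential refer to a commutative, associative, nilpotent product on $\mathbb R^p$. The zero product gives the usual LAQ form.

Nonzero products are really needed, and they first occur in dimension four. For example, on $\mathbb C^2$ the negative log likelihood may be a Hermitian quadratic function of $(v,\,w+v^2/2)$. This cannot happen if the rates of the components are comparable, which is the standing condition (2.2) of [17]. Nor can it happen if efficiency is demanded for all bounded continuous bowl-shaped losses.

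The closest earlier results are finite-sample characterizations. Kagan, Linnik and Rao [10] characterize the normal law through properties of the Pitman estimator. Rukhin [14] describes the one-parameter families whose posterior densities are symmetric and unimodal. We assume only that the barycenter is a maximum point, and our new examples are not symmetric. The two invariance properties of limit experiments that we use, under shifts and under scaling, go back to Le Cam [12] and Strasser [15].

Section 2 states the main theorem. Section 3 shows that $\log\mathbb Z$ must be a polynomial, and Section 4 finds its form. Section 5 treats the reduction to mixed normality and constructs the examples.

## 2 Efficiency for a general likelihood random field

Let $\Theta$ be a bounded open set in $\mathbb R^p$ and let $\theta^*\in\Theta$. For $T\in\mathbb N$ or $T\in\mathbb R_+$, consider a dominated model with jointly measurable densities $\exp(\mathbb H_T(\theta))$. The value $\mathbb H_T=-\infty$ is allowed. Let $a_T$ be invertible matrices with $|a_T|\to0$. We write $U(x,r)$ for an open ball and $\star$ for the transpose.

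For $h\in\mathbb R^p$, let $P_{T,h}$ be the law of the data at $\theta_{T,h}=\theta^*+a_Th$. Define

$$\mathbb Z_{T,h}(u)=\exp\big(\mathbb H_T(\theta_{T,h}+a_Tu)-\mathbb H_T(\theta_{T,h})\big),$$

with the value zero if $\theta_{T,h}+a_Tu\notin\Theta$. For an estimator $\hat\theta_T$, set $\hat u_{T,h}=a_T^{-1}(\hat\theta_T-\theta_{T,h})$. We denote by $\hat\theta^M_T$ any version of the MLE. The Bayesian estimator $\hat\theta^B_T$ is the posterior mean for a continuous prior density that is bounded and bounded away from zero.

Let $\mathbb B=L^1(\mathbb R^p,(1+|u|)du)$, and let $\|\cdot\|_\infty$ be the essential supremum. For a nonzero $F\ge0$ in $\mathbb B$, define

$$\mathsf b(F)=\frac{\int uF(u)du}{\int F(u)du},\qquad F^\sharp(u)=\lim_{r\downarrow0}\|F1_{U(u,r)}\|_\infty,\qquad \mathsf M(F)=\{u;\ F^\sharp(u)=\|F\|_\infty\}.$$

Let $\mathbb F$ consist of those $F$ that have a finite upper semicontinuous version vanishing at infinity. For $f\in\mathbb F$, the function $f^\sharp$ is such a version, and we identify $f$ with it. Then $\mathsf M(f)$ is the nonempty compact set of maximum points of $f$.

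**[E1]** There is an $\mathbb F$-valued random field $\mathbb Z$ such that, for every $h$, $\mathbb Z_{T,h}\to^d\mathbb Z$ in $\mathbb B$ under $P_{T,h}$.

**[E2]** For every $h$, $\hat u^M_{T,h}$ is tight under $P_{T,h}$ as $T\to\infty$. Every limit point $(\mathbb Z,\hat u)$ of $(\mathbb Z_{T,h},\hat u^M_{T,h})$ satisfies $\hat u\in\mathsf M(\mathbb Z)$ a.s.

**[E3]** There is a matrix $\Lambda$ whose eigenvalues have positive real parts such that, with $D_t=t^\Lambda$ and independent copies $\mathbb Z_1,\mathbb Z_2$ of $\mathbb Z$,

$$\mathbb Z_1(D_s\,\cdot)\,\mathbb Z_2(D_t\,\cdot)=^d\mathbb Z(D_{s+t}\,\cdot)\qquad(s,t>0).$$

**[E4]** Almost surely, $\mathsf M(\mathbb Z)$ is a single point or $\mathbb Z>0$ a.e.

**Remark 2.1.** Conditions [E1] and [E2] are the usual output of the Ibragimov–Has'minskii scheme. They follow from convergence in a space of continuous or càdlàg functions together with a large deviation estimate, when both hold along local alternatives. Condition [E3] holds for the Gaussian shift, for the fractional Brownian fields of cusp models, and for the two-sided Lévy fields of change-point and threshold models. It also holds for independent products of these in separate coordinates.

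The next proposition covers independent and identically distributed observations, by taking $X_0$ independent of the sample.

**Proposition 2.2.** *Suppose that [E1] holds and that the data $(X_t)$ form a stationary Markov process under $\theta^*$. Suppose also the following.*

*(i) $\mathbb H_T(\theta)$ is an additive functional of the process.*

*(ii) The convergence $\mathbb Z_{T,0}\to^d\mathbb Z$ holds conditionally on $X_0=x$, for almost every $x$.*

*(iii) $a_S^{-1}a_T\to t^\Lambda$ whenever $T\to\infty$ and $S/T\to t>0$, where the eigenvalues of $\Lambda$ have positive real parts.*

*Then [E3] holds.*

*Proof.* Let $S/T\to t\in(0,1)$. By additivity,

$$\mathbb Z_{T,0}(u)=\mathbb Z_{S,0}(a_S^{-1}a_Tu)\,\mathbb Z'_{T-S,0}(a_{T-S}^{-1}a_Tu),$$

where $\mathbb Z'$ is computed from the shifted process. By the Markov property, stationarity and (ii), the pair $(\mathbb Z_{S,0},\mathbb Z'_{T-S,0})$ converges to two independent copies of $\mathbb Z$. Products and invertible linear substitutions are continuous for local convergence in measure. Hence $\mathbb Z=^d\mathbb Z_1(D_t\cdot)\mathbb Z_2(D_{1-t}\cdot)$. Replacing $u$ by $D_ru$ gives [E3]. ∎

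A *nilpotent product* on $\mathbb R^p$ is a commutative, associative, bilinear product for which all products of sufficiently many factors vanish. Then $p+1$ factors suffice. Adjoin a unit $1$. The polynomial map

$$u\mapsto e^u-1=u+u^2/2!+\cdots+u^p/p!$$

has the polynomial inverse $y\mapsto\log(1+y)$. Its derivative is multiplication by $e^u$, so its Jacobian is one. For a positive-definite matrix $\Gamma$, put

$$\sigma(\Gamma)=\sum_{i,j}(\Gamma^{-1})_{ij}\,e_ie_j\in\mathbb R^p .$$

**Lemma 2.3.** *Let $C>0$, let $\Gamma$ be positive-definite, and let*

$$F(u)=C\exp\Big(\Delta[e^u-1]-\tfrac12\Gamma\big[(e^u-1)^{\otimes2}\big]\Big).\tag{2.1}$$

*The unique maximum point of $F$ equals $\mathsf b(F)$ if and only if $\sigma(\Gamma)=0$.*

*Proof.* Put $y=\Gamma^{-1}\Delta$. The maximum point is $\log(1+y)$, while $\mathsf b(F)=E[\log(1+y+\xi)]$ with $\xi\sim N(0,\Gamma^{-1})$. The odd powers of $\xi$ have mean zero, and Wick's formula gives $E[\xi^{2j}]=(2j-1)!!\,\sigma(\Gamma)^j$. Therefore

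$$\mathsf b(F)-\log(1+y)=-\sum_{j\ge1}\frac{(2j-1)!!}{2j}\,\sigma(\Gamma)^j(1+y)^{-2j}.$$

The right-hand side is $\sigma(\Gamma)$ times an invertible element. ∎

For a continuous loss function $\ell\ge0$, define the local asymptotic maximal risk by

$$R(\hat\theta,\ell)=\sup_{h\in\mathbb R^p,\ K>0}\ \limsup_{T\to\infty}E_{T,h}\big[\ell(\hat u_{T,h})\wedge K\big].$$

An estimator is *efficient for $\ell$* if its risk is finite and no estimator has a smaller one. Put $\pi=\mathbb Z/\int\mathbb Z$ and $r_\ell(a)=\int\ell(a-u)\pi(u)du$. The following is the classical flat-prior argument, in the form we need.

**Proposition 2.4.** *Suppose that [E1] and [E2] hold. Let $\ell\ge0$ be bounded and continuous, or let $\ell(u)=|u|^2$.*

*(a) For every bounded Borel functional $\Phi$,*

$$E\Big[\int\pi(x)\,\Phi\big(\pi(x+\cdot)\big)dx\Big]=E[\Phi(\pi)].\tag{2.2}$$

*(b) $\inf_{\hat\theta}R(\hat\theta,\ell)=E[\inf_ar_\ell(a)]$. For quadratic loss this equals $E[|\mathsf b(\mathbb Z)|^2]=R(\hat\theta^B,\ell)$.*

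*(c) $R(\hat\theta^M,\ell)\ge E[\min_{a\in\mathsf M(\mathbb Z)}r_\ell(a)]$. In particular,*

$$R(\hat\theta^M,|\cdot|^2)\ge E\big[|\mathsf b(\mathbb Z)|^2\big]+E\big[\operatorname{dist}(\mathsf b(\mathbb Z),\mathsf M(\mathbb Z))^2\big].\tag{2.3}$$

*Proof.* Let $\pi_T$ be the likelihood at $\theta^*+a_Tu$, normalized to a probability density in $u$. Then $\pi_{T,h}=\pi_T(h+\cdot)$ is the normalization of $\mathbb Z_{T,h}$.

Give $h$ the uniform prior on $B=U(0,r)$. Its posterior is $\pi_T$ conditioned on $B$. Write $\bar E$ for the joint expectation over $h$ and the data. For a function $G(h)$ of $h$ and the data with $|G|\le1$, we get

$$\Big|\bar E[G(h)]-\bar E\Big[\int\pi_{T,h}(x)G(h+x)dx\Big]\Big|\le2\bar E\Big[\int_{h+x\notin B}\pi_{T,h}(x)dx\Big].$$

By [E1], the right-hand side tends to zero as $T\to\infty$ and then $r\to\infty$. The choice $G(h)=\Phi(\pi_{T,h})$ proves (2.2) for continuous $\Phi$, and hence for Borel $\Phi$.

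For bounded $\ell$, take $G(h)=\ell(\hat u_{T,h})$. The inner integral is $\int\pi_{T,h}(x)\ell(\hat u_{T,h}-x)dx$. For each $h$, the lower limit of its expectation is at least $E[\inf r_\ell]$ by [E1]. For the MLE it is at least $E[\min_{\mathsf M(\mathbb Z)}r_\ell]$ by [E2]. Fatou's lemma gives the lower bounds in (b) and (c).

For quadratic loss, apply these bounds to $|u|^2\wedge K$ and let $K\to\infty$. The infima converge, because the functions $r_{|\cdot|^2\wedge K}$ are continuous and increasing in $K$, and each fixed sublevel set is compact for large $K$. By (2.2),

$$E\Big[\int|x-\mathsf b(\mathbb Z)|^2\pi(x)dx\Big]=E\big[|\mathsf b(\mathbb Z)|^2\big].$$

Moreover, [E1] and the continuity of the prior give

$$\hat u^B_{T,h}-\mathsf b(\mathbb Z_{T,h})\to^p0\quad\text{under }P_{T,h}.\tag{2.4}$$

This proves all the assertions for quadratic loss.

It remains to approach the bound in (b) for bounded $\ell$. Write $\pi^\circ=\pi(\mathsf b(\pi)+\cdot)$. For a continuous map $g:\mathbb B\to\mathbb R^p$, the estimator $\theta^*+a_T(\mathsf b(\pi_T)+g(\pi_T^\circ))$ has risk

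$$E\big[\ell(\mathsf b(\pi)+g(\pi^\circ))\big]=E\Big[\int\ell(g(\pi^\circ)-u)\pi^\circ(u)du\Big],$$

by [E1] and (2.2). Take a Borel $\epsilon$-minimizer of the inner integral, and approximate it in probability by continuous maps $g$. ∎

We can now state the main result.

**Theorem 2.5.** *Suppose that [E1]–[E4] hold. Then the following are equivalent.*

*(a) $\hat u^M_{T,0}-\hat u^B_{T,0}\to^p0$ under $P_{T,0}$.*

*(b) $\mathsf b(\mathbb Z)\in\mathsf M(\mathbb Z)$ a.s.*

*(c) There is a non-random nilpotent product on $\mathbb R^p$ such that, almost surely, $\mathbb Z$ has the form (2.1) with $C>0$, $\Gamma$ positive-definite and $\sigma(\Gamma)=0$. Here $C$, $\Delta$ and $\Gamma$ may be random.*

*If $E[|\mathsf b(\mathbb Z)|^2]<\infty$, they are also equivalent to*

*(d) $\hat\theta^M$ is efficient for quadratic loss.*

*Proof.* By (2.4) and [E2], (a) implies (b). By (2.3), (d) implies (b). If (c) holds, then $\mathsf M(\mathbb Z)=\{\mathsf b(\mathbb Z)\}$ by Lemma 2.3. Thus $\hat u^M_{T,h}-\hat u^B_{T,h}\to^p0$ under every $P_{T,h}$. This gives (a), and it gives (d) when the risk is finite. The implication from (b) to (c) is proved in Sections 3 and 4. ∎

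In particular, if the optimal risk is finite and $\log\mathbb Z$ fails with positive probability to be a polynomial, then the MLE is strictly worse than the Bayesian estimator.

**Remark 2.6.** (i) Condition [E3] cannot be omitted. For one observation with density proportional to $\exp(-\cosh((x-\theta)/a_T))$, the limit field is symmetric about its maximum point, but its logarithm is not a polynomial.

(ii) Condition [E4] cannot be omitted either. In the uniform location model the midrange is an MLE, and it is equivalent to the Bayesian estimator. Fields violating [E4] are not classified here.

(iii) The proof that (b) implies (c) uses only (2.2), [E3] and [E4]. In non-ergodic statistics it therefore applies whenever the conditional laws of $\mathbb Z$ given a $\sigma$-field have these properties. The product may then depend on the conditioning.

## 3 Reduction to a polynomial random field

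A polynomial is *coercive* if it tends to $+\infty$ as $|u|\to\infty$. We use two consequences of the Tarski–Seidenberg theorem [7, Appendix A.2]. A coercive polynomial is bounded below by $c|u|^\alpha-c'$ for some $c,\alpha>0$. A continuous semialgebraic function on $\mathbb R^p$ has at most polynomial growth.

**Theorem 3.1.** *Let $\mathbb Z$ be an $\mathbb F$-valued random field satisfying (2.2), [E3] and [E4], with $\mathsf b(\mathbb Z)\in\mathsf M(\mathbb Z)$ a.s. Then there is a set $\mathcal P$ of coercive polynomials such that $-\log\mathbb Z\in\mathcal P$ a.s. Moreover, $\mathsf b(e^{-s\Psi})$ is independent of $s>0$ for every finite sum*

$$\Psi(u)=\sum_ic_i\,\psi_i(x_i+D_{t_i}u)\qquad(\psi_i\in\mathcal P,\ \ x_i\in\mathbb R^p,\ \ c_i,t_i>0).\tag{3.1}$$

The assumptions of Theorem 3.1 are in force in this section. We begin by passing from almost sure statements to deterministic ones.

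Give $\mathbb F$ the topology generated by the norm of $\mathbb B$ and the functionals $f\mapsto\|f1_B\|_\infty$, where $B$ is a rational open ball or $\mathbb R^p$. These functionals are lower semicontinuous on $\mathbb B$. Thus the topology is separable and metrizable, and it has the same Borel sets. Let $\mathbb F_0$ be the support of the law of $\mathbb Z$ in this topology. Let $\mathcal S$ be the set of pointwise products

$$F(u)=\prod_{i=1}^kf_i(x_i+D_{t_i}u)\qquad(f_i\in\mathbb F_0,\ \ x_i\in\mathbb R^p,\ \ t_i>0)$$

with $\int F>0$. For $F\in\mathcal S$, the symbol $F(u)$ always means this product, which may exceed $F^\sharp(u)$.

**Lemma 3.2.** *Let $\mathcal G\subset\mathbb F$ be a Borel set, invariant under multiplication by positive constants and under invertible affine substitutions. Suppose that $\mathbb Z\in\mathcal G$ a.s. Then every $F\in\mathcal S$ is the limit in $\mathbb B$ of a uniformly bounded sequence $F_n\in\mathcal G$ such that $\limsup F_n^\sharp(u_n)\le F(u)$ whenever $u_n\to u$.*

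*Proof.* Take independent copies $\mathbb Z_i$ of $\mathbb Z$, and put $F_x=\prod_i\mathbb Z_i(x_i+D_{t_i}\cdot)$ for $x=(x_1,\dots,x_k)$. By [E3], $F_0\in\mathcal G$ a.s. By (2.2), the same is true of $F_x$ if the $x_i$ are drawn independently from the densities $\mathbb Z_i/\int\mathbb Z_i$. Hence, almost surely,

$$\int1_{\{F_x\notin\mathcal G\}}F_x(0)\,dx=0 .$$

The substitution $x_i\mapsto x_i+D_{t_i}u$ translates $F_x$ by $u$. So the same equality holds with $F_x(u)$ in place of $F_x(0)$. Integrating in $u$, we find that, almost surely and for a.e. $x$, either $F_x\in\mathcal G$ or $\int F_x=0$.

Since each $f_i$ lies in the support, we can choose such realizations $f_{i,n}\to f_i$ and such points $x_{i,n}\to x_i$. Their products $F_n$ are uniformly bounded and converge to $F$ in $\mathbb B$. They therefore belong to $\mathcal G$ for large $n$. Finally, if $y_n\to y$, then

$$\limsup_n f_{i,n}(y_n)\le\inf_{B\ni y}\|f_i1_B\|_\infty=f_i(y).$$

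This gives the last assertion, since $F_n^\sharp$ is at most the pointwise product. ∎

Apply the lemma to $\mathcal G=\{f;\ \mathsf b(f)\in\mathsf M(f)\}$. By the lower semicontinuity of $\|\cdot\|_\infty$,

$$F(\mathsf b(F))\ge\|F\|_\infty\qquad(F\in\mathcal S).\tag{3.2}$$

**Lemma 3.3.** *Let $f,g\in\mathcal S$ and $r>0$. Suppose that, for all $|x|\le r$, the function $F_x=f\,g(\cdot-x)$ has positive integral and $|\mathsf b(F_x)-x|\le r/2$. Then $\inf_{|z|\le r/2}f(z)>0$.*

*Proof.* The map $x\mapsto F_x$ is continuous into $\mathbb B$. Hence $\mathsf b(F_x)$ is continuous, and $\|F_x\|_\infty$ has a positive lower bound $c$ on $|x|\le r$. Let $|z|\le r/2$. Brouwer's theorem, applied to $x\mapsto z+x-\mathsf b(F_x)$, gives an $x$ with $\mathsf b(F_x)=z$. By (3.2), $f(z)\sup g\ge c$. ∎

**Lemma 3.4.** *Let $\kappa\in\mathbb B$, let $O$ be open, and let $\phi$ be measurable and locally bounded. Assume that $\phi$ is bounded or that $\kappa$ has compact support. If $\int u\,\kappa(u)\phi(x+D_tu)du=0$ for all $x\in O$ and $t>0$, then for each $t>0$,*

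$$\int\kappa(u)\phi(x+D_tu)du=\phi(x)\int\kappa(u)du\qquad\text{for a.e. }x\in O .$$

*Proof.* For $\eta\in C_c^\infty(O)$, let $J(t)=\iint\eta(y-D_tu)\kappa(u)\phi(y)\,dy\,du$. Differentiating and substituting $x=y-D_tu$, we obtain

$$J'(t)=-\int\nabla\eta(x)\cdot\frac{dD_t}{dt}\Big(\int u\,\kappa(u)\phi(x+D_tu)du\Big)dx=0 .$$

Since $D_t\to0$ as $t\downarrow0$, we have $J(t)=J(0+)=\int\kappa\int\eta\phi$. ∎

*Proof of Theorem 3.1.* Constant factors play no role. Whenever we fix $f\in\mathbb F_0$, we normalize it by $\|f\|_\infty=1$.

**Step 1. If $f\in\mathbb F_0$ is positive a.e., then it is locally bounded away from zero.**

Take any $r$ with $\{f\ge1/2\}\subset U(0,r/4)$. The function $x\mapsto\int_{\{f>3/4\}}f(u+x)du$ is continuous and positive. Hence, uniformly in $|x|\le r$,

$$\int f(u+x)f(u)^Ndu\ge c(3/4)^N,\qquad\int_{|u|\ge r/4}|u|f(u+x)f(u)^Ndu\le c'2^{-N}.$$

Lemma 3.3 therefore applies with $g=f^N$ for large $N$.

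**Step 2. For such an $f$, the set $\mathsf M(f)$ is a single point.**

The densities $f^N/\int f^N$ concentrate on $\mathsf M(f)$: their integrals against $1+|u|$ outside any neighborhood of this set tend to zero. Let $\rho$ be a weak limit point.

Suppose that $e\cdot u$ is not constant on $\mathsf M(f)$ for some unit vector $e$. Changing the sign of $e$ if necessary, we may assume that $\rho$ is not carried by the minimizers of $e\cdot u$ on $\mathsf M(f)$. Let $a$ be such a minimizer, and let $a'$ be a maximizer.

For $|x|\le1$, put $g_x=f(\cdot+a'-a+x)$. Then $g_x\le1$. By Step 1, $g_x$ is bounded away from zero near $\mathsf M(f)$, uniformly in $x$. So there are $\delta\in(0,1)$ and $N$ such that

$$e\cdot\big(\mathsf b(f^Ng_x)-a\big)\ge2\delta\qquad(|x|\le1).$$

For $|x|\le\delta$, inequality (3.2) now gives

$$\|f^Ng_x\|_\infty\le\sup\{f(u);\ e\cdot(u-a')\ge\delta\}<1 .$$

On the other hand, for every $\epsilon>0$, the set $\{f>1-\epsilon\}$ has positive measure in both $U(a,\delta/2)$ and $U(a',\delta/2)$. Some translate of the first piece meets the second in positive measure. Thus $\|f^Ng_x\|_\infty\ge(1-\epsilon)^{N+1}$ for some $|x|\le\delta$. For small $\epsilon$ this is a contradiction.

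**Step 3. All superlevel sets have the same barycenter.**

By [E4] and Step 2, $\mathsf M(\mathbb Z)$ is a single point a.s. By (3.2), $\mathsf b(f^N)\in\mathsf M(f)$ for $f\in\mathbb F_0$ and $N\ge1$. Hence Lemma 3.2 applies to the set of $f$ with $\mathsf b(f^N)=\mathsf b(f)$ for all $N$. It follows that

$$\int(u-\mathsf b(F))F(u)^Ndu=0\qquad(F\in\mathcal S,\ N\ge1).$$

The image of the vector measure $(u-\mathsf b(F))F(u)du$ under $F$ has bounded support and vanishing moments, so it is zero. Consequently,

$$\int(u-\mathsf b(F))\,\Phi(F(u))\,du=0\qquad(F\in\mathcal S)\tag{3.3}$$

for every Borel function $\Phi$ with $\Phi(0)=0$ for which the integral converges absolutely.

In Steps 4 and 5 we fix $f\in\mathbb F_0$ with a unique maximum point, and translate that point to the origin. Then $\mathsf b(f)=0$.

**Step 4. The function $f$ is positive a.e.**

Let $O$ be the largest open set on which $f>0$ a.e. We first show that $O$ is not empty. By the continuity of translations in $L^1$, there are $t_n\downarrow0$ and a point $y$ with $f(y)>0$ such that $f_n=f(y+D_{t_n}\cdot)\to f(y)$ in $L^1_{\rm loc}$. Then $\mathsf b(f_nf(\cdot-x))\to x$ uniformly in $|x|\le1$. By Lemma 3.3, some $f_n$ is positive on a ball.

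Let $\chi=1_{\{f>0\}}$, $x\in O$ and $t>0$. The function $g=f(x+D_t\cdot)$ is positive a.e. near the origin, so $f^Ng\in\mathcal S$. By (3.3), $\mathsf b(f^sg^{s/N})$ is independent of $s\ge1$. Letting $N\to\infty$, we see that $\mathsf b(f^s\chi(x+D_t\cdot))$ is independent of $s\ge1$. It tends to zero as $s\to\infty$. Hence

$$\int uf(u)\chi(x+D_tu)du=0 .$$

Lemma 3.4 gives $\int f(u)\chi(x+u)du=\int f$ for a.e. $x\in O$. Thus $O+u\subset O$ for a.e. $u$ with $f(u)>0$. Since $O$ is open, the inclusion holds for every $u$ in the support $S$ of $f(u)du$. Note that $O\subset S$.

Take a ball $U(z,r)\subset O$. Then $U(nz,nr)\subset O$ for all $n$. Because $\mathsf b(f)=0$, the origin is interior to the convex hull of $S$. So $-z=\sum_jc_ju_j$ for finitely many $u_j\in S$ and $c_j\ge0$. Adding $\sum_j\lfloor nc_j\rfloor u_j$, we find that $O\supset U(0,nr-\sum_j|u_j|)$ for all large $n$. Therefore $O=\mathbb R^p$.

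**Step 5. The function $\psi=-\log f$ is a polynomial.**

By Steps 1 and 4, $\psi$ is locally bounded. It is nonnegative, vanishes at $0$, and tends to infinity at infinity. The sets $\{\psi<r\}$ have positive measure and shrink to $\{0\}$ as $r\downarrow0$. Define

$$k_r=\frac{2(r-\psi)_+}{\int(r-\psi)_+^2\,du}\qquad(r>0).$$

Then $\int k_r\ge2/r$.

Fix $x$ and $t$. Put $\gamma=\psi(x+D_t\cdot)$ and $m_N=\mathsf b(e^{-N\psi-\gamma})$. By (3.3),

$$\int(u-m_N)(r-\psi-\gamma/N)_+^2\,du=0,\qquad\int u\,(r-\psi)_+^2\,du=0 .$$

Subtract these identities and multiply by $N$. Dominated convergence gives

$$\lim_{N\to\infty}Nm_N=-\int u\,k_r(u)\,\psi(x+D_tu)\,du .$$

The left-hand side does not involve $r$. Hence Lemma 3.4 applies to $\kappa=k_r-k_{r'}$ with $O=\mathbb R^p$, and yields

$$\int\kappa(u)\psi(x+D_tu)du=\psi(x)\int\kappa(u)du\qquad\text{for a.e. }x.\tag{3.4}$$

Let $U=U(0,1)$. Choose $r$ with $\psi\le r-1$ on $D_2U$. Then choose $r'$ so small that $\{\psi<r'\}\subset U$ and $\int\kappa\ne0$. The left-hand side of (3.4) is continuous in $x$. Since $f=f^\sharp$, it follows that $\psi$ is continuous and that (3.4) holds for all $x$.

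At $x=0$, (3.4) reads $\int k_r\psi(D_t\cdot)=\int k_{r'}\psi(D_t\cdot)$. By the choice of $r$ and $r'$, the function $I(t)=\int_U\psi(D_tu)du$ satisfies $I(2t)\le cI(t)$, with $c$ independent of $t$. The sets $D_{2^n}U$ contain balls whose radii grow geometrically. Hence $\int_{U(0,K)}\psi$ grows at most polynomially in $K$, and $\psi$ is a tempered distribution.

Taking Fourier transforms in (3.4), we obtain

$$\big(\hat\kappa(-D_t^\star\xi)-\hat\kappa(0)\big)\hat\psi=0\qquad(t>0).$$

For each $\xi\ne0$, the smooth factor is nonzero at $\xi$ when $t$ is large, by the Riemann–Lebesgue lemma. Thus $\hat\psi$ is supported at the origin, and $\psi$ is a polynomial.

**Step 6. Conclusion.**

Let $\mathcal P$ consist of the functions $-\log f$, where $f\in\mathbb F_0$ has a unique maximum point. They are coercive polynomials, and $-\log\mathbb Z\in\mathcal P$ a.s. If the $c_i$ in (3.1) are integers, then $e^{-\Psi}\in\mathcal S$, and (3.3) shows that $\mathsf b(e^{-s\Psi})$ is independent of $s>0$. This extends to rational $c_i$ by scaling, and to positive $c_i$ by continuity. ∎

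## 4 Quadratic structure of the polynomial random field

Let $V$ be a finite-dimensional space of real polynomials on $\mathbb R^p$, invariant under translations and under the substitutions $D_t$. Let $\Omega(V)$ be the interior in $V$ of the set of its coercive elements. This is a convex cone, and it is preserved by adding an element of $V$ that is bounded below.

We call $V$ *balanced* if

$$\mathsf b(e^{-s\Psi})\ \text{ is independent of }s>0\tag{4.1}$$

for all $\Psi$ in some nonempty open subset of $\Omega(V)$. In that case (4.1) holds on the whole of $\Omega(V)$. Indeed, $|P|\le c(1+|\Psi|)$ for $P\in V$ and $\Psi\in\Omega(V)$, so $\Psi\mapsto\mathsf b(e^{-s\Psi})$ is real analytic there. A balanced space contains the constants and is closed under differentiation.

**Theorem 4.1.** *Let $V$ be balanced. Then there is a nilpotent product on $\mathbb R^p$ such that every element of $V$ is a polynomial of degree at most two in $e^u-1$. If all eigenvalues of $\Lambda$ have the same real part, the zero product can be used.*

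The proof uses the following lemma twice.

**Lemma 4.2.** *Let $\partial_1,\dots,\partial_q$ be commuting nilpotent operators on a finite-dimensional real space $V$, and let $\tau_x=\exp(\sum_jx_j\partial_j)$. Let $A$ be a linear map from $V$ to the symmetric $n\times n$ matrices. Suppose that $A(P_0)$ is positive-definite for some $P_0$, and that $\det A(\tau_xP)$ is independent of $x$ for every $P$. Then there are commuting nilpotent matrices $N_1,\dots,N_q$ such that*

$$A(\tau_xP)=g(x)^\star A(P)\,g(x),\qquad g(x)=\exp\Big(\sum_jx_jN_j\Big).$$

*Proof.* We may assume that $A(P_0)=I$. The polynomial matrix $S(x)=A(\tau_xP_0)$ has determinant one. It is therefore positive-definite for all $x$, and its inverse is polynomial.

The matrix $X_P(x)=S(x)^{-1}A(\tau_xP)$ is self-adjoint for the inner product $S(x)$. Its characteristic polynomial $\det A(\tau_x(\lambda P_0-P))$ does not depend on $x$. So its operator norm for that inner product does not depend on $x$ either. The trace of any product $X_{P_1}(x)\cdots X_{P_k}(x)$ is thus a bounded polynomial in $x$, and hence a constant.

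A linear combination $a$ of such products vanishes at $x$ if and only if $\operatorname{tr}(a^\dagger a)=0$, where $\dagger$ reverses the order of each product. This condition does not depend on $x$. Hence $A(P)\mapsto X_P(x)$ extends to a homomorphism $\rho_x$ on the matrix algebra $\mathfrak A$ generated by $A(V)$. It is polynomial in $x$, and $\rho_0$ is the inclusion.

The algebra $\mathfrak A$ is closed under transposition, so it is semisimple. Every derivation of a finite-dimensional semisimple real algebra into a bimodule is inner (Hochschild [5]). Fix $j$, and apply this to $\partial\rho_x/\partial x_j$ at $x=0$. We get a matrix $K$ such that, with $\dot S=A(\partial_jP_0)$,

$$A(\partial_jP)=\dot SA(P)+A(P)K-KA(P)\qquad(P\in V).$$

Write $\mathsf T(N)B=N^\star B+BN$. Averaging the last identity with its transpose gives

$$A(\partial_jP)=\mathsf T(N)A(P),\qquad N=\tfrac12(\dot S+K-K^\star).$$

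Thus $\mathsf T(N)$ preserves $A(V)$ and is nilpotent on it. The Jordan decomposition of $N$ induces that of $\mathsf T(N)$. So the identity remains true when $N$ is replaced by its nilpotent part, which we call $N_j$.

It remains to show that the $N_j$ commute. Let $\mathfrak k$ be the space of matrices $K$ with $\mathsf T(K)=0$ on $A(V)$. These matrices are skew-symmetric, since $I\in A(V)$. The operator $[N_i,\cdot\,]$ preserves $\mathfrak k$. It is nilpotent, and it is skew for the form $\operatorname{tr}(KK')$, which is definite on $\mathfrak k$. So it vanishes on $\mathfrak k$.

Since $\partial_i$ and $\partial_j$ commute, $K=[N_i,N_j]$ belongs to $\mathfrak k$. Therefore $\operatorname{tr}(K^2)=\operatorname{tr}([K,N_i]N_j)=0$, and $K=0$. Exponentiating $A\partial_j=\mathsf T(N_j)A$ completes the proof. ∎

*Proof of Theorem 4.1.* A *polynomial automorphism* is a polynomial bijection with a polynomial inverse. Its Jacobian is constant. In Steps 1–4 we prove the following assertion by induction on $p$, the case $p=0$ being empty.

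$(*)$ There is a polynomial automorphism $\eta$ of $\mathbb R^p$ such that every element of $V$ has degree at most two in $\eta(u)$.

**Step 1. The slowest coordinates.**

Let $\Lambda_0$ be the real matrix that acts on each generalized eigenspace of $\Lambda$ as the real part of the eigenvalue. The operators $(\Lambda_0u)\cdot\nabla$ and $(\Lambda u)\cdot\nabla$ on polynomials are related in the same way. So $V$ is invariant under $(\Lambda_0u)\cdot\nabla$.

After a linear change of coordinates, we may therefore assume that $\Lambda$ is diagonal with positive entries. We regard the entries as weights of the coordinates. Then $V$ contains the weighted homogeneous parts of its elements. Write $u=(v,w)$, where $v$ collects the coordinates of the smallest weight $\lambda$.

For $\Psi\in\Omega(V)$, the polynomial $P(u)=\int\Psi(x+u)e^{-\Psi(x)}dx$ belongs to $V$. Integration by parts gives

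$$\nabla P(0)=0,\qquad\nabla^2P(0)=\int(\nabla\Psi)^{\otimes2}e^{-\Psi}dx .$$

The last matrix is positive-definite, since $\Psi$ is coercive. So the part of $P$ of weight $2\lambda$ is a positive-definite quadratic form in $v$. We choose the coordinates $v$ so that this form is $|v|^2/2$. Then

$$\Psi+\frac{|v-x|^2}{2\tau}\in\Omega(V)\qquad\text{for all }\Psi\in\Omega(V),\ \tau>0\text{ and }x.\tag{4.2}$$

**Step 2. Slices.**

Put $x=0$ in (4.2) and let $\tau\downarrow0$. By dominated convergence, $\Psi(0,\cdot)$ satisfies (4.1). Restriction to $v=0$ is an open map onto $V'=\{P(0,\cdot);\ P\in V\}$, so $V'$ is balanced. By translation invariance, $V'$ contains $P(v,\cdot)$ for every $v$.

The induction hypothesis gives a polynomial automorphism $\eta'(w)$ such that each $\Psi\in\Omega(V)$ has the form

$$\Psi(v,w)=\varphi_\Psi(v)+\tfrac12A_\Psi(v)\big[(\eta'(w)-m_\Psi(v))^{\otimes2}\big].\tag{4.3}$$

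Here $A_\Psi(v)$ is polynomial in $v$ and positive-definite. The function $\varphi_\Psi=\min_w\Psi(\cdot,w)$ is continuous and bounded below by $c|v|^\alpha-c'$.

**Step 3. The determinant of $A_\Psi$ is constant, and $\varphi_\Psi$ is quadratic.**

Write $\varphi=\varphi_\Psi$ and $J=(\det A_\Psi)^{-1/2}$. The function $J$ has at most polynomial growth. Apply (4.1) to (4.2) and integrate out $w$. We find that the barycenter $\mu(x,\tau)$ of

$$J(v)\exp\Big(-s\varphi(v)-\frac{s|v-x|^2}{2\tau}\Big)$$

does not depend on $s$.

Letting $s\to\infty$ shows that $\mu(x,\tau)$ lies in the convex hull of the minimizers of $\varphi+|\cdot-x|^2/(2\tau)$. Hence $\mu(x,\tau)\to x$ as $\tau\downarrow0$. Now take $s=\tau\downarrow0$. It follows that $J(v)e^{-|v-x|^2/2}$ has barycenter $x$ for every $x$. Thus the Gaussian convolution of $J$ has zero gradient, and $J$ is constant.

Next we use the Hopf–Cole transformation [6]. Let $G_t$ be the density of $N(0,tI)$, and put

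$$W_s(x,\tau)=-s^{-1}\log\big(G_{\tau/s}*e^{-s\varphi}\big)(x).$$

The heat equation gives

$$\partial_\tau W_s+\tfrac12|\nabla W_s|^2=\frac1{2s}\operatorname{tr}\nabla^2W_s .$$

The gradient $\nabla W_s=(x-\mu(x,\tau))/\tau$ is independent of $s$. Differentiate the equation in $x$ and compare two values of $s$. This shows that the components of $\nabla W_1$ are harmonic in $x$.

Moreover $\nabla^2W_1\le\tau^{-1}I$, since the difference is a positive multiple of a covariance matrix. Each second directional derivative of $W_1$ is thus harmonic and bounded above, and it is constant by Liouville's theorem. So $G_\tau*e^{-\varphi}$ is a multiple of a Gaussian density. Taking Fourier transforms, we see that $e^{-\varphi}$ is one as well. Hence $\varphi$ is quadratic.

If all eigenvalues of $\Lambda$ have the same real part, then $u=v$ and $\Psi=\varphi_\Psi$. Since $\Omega(V)$ spans $V$, this proves the last assertion of the theorem.

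**Step 4. End of the induction.**

For $P\in V$, let $A(P)$ be the Hessian of $P(0,\cdot)$ with respect to $\eta'$. Let $\tau_x$ be translation by $x$ in the variable $v$. By Step 3, $\det A(\tau_xP)$ is independent of $x$ for $P\in\Omega(V)$. This is a polynomial identity in $P$, so it holds on $V$. Lemma 4.2 gives $A_\Psi(v)=g(v)^\star A(\Psi)g(v)$, with $g$ independent of $\Psi$.

In the variable $z=g(v)\eta'(w)$, formula (4.3) becomes

$$\Psi=\varphi_\Psi(v)+\tfrac12A(\Psi)\big[(z-z_\Psi(v))^{\otimes2}\big].$$

The map $z_\Psi$ is polynomial, because $A(\Psi)$ is constant. Fix $\Psi_0\in\Omega(V)$. Minimizing $\Psi+\Psi_0$ over $z$ gives

$$\varphi_{\Psi+\Psi_0}-\varphi_\Psi-\varphi_{\Psi_0}=\tfrac12\big(A(\Psi)^{-1}+A(\Psi_0)^{-1}\big)^{-1}\big[(z_\Psi-z_{\Psi_0})^{\otimes2}\big].$$

The left-hand side has degree at most two by Step 3. So $z_\Psi-z_{\Psi_0}$ is affine. Therefore $(*)$ holds with

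$$\eta(v,w)=\big(v,\ g(v)\eta'(w)-z_{\Psi_0}(v)\big).$$

**Step 5. The product.**

We may assume that $\eta(0)=0$. Each $P\in V$ can be written uniquely as $P(u)=\tilde A(P)[(1,\eta(u))^{\otimes2}]$, where $\tilde A(P)$ is a symmetric matrix of size $p+1$.

For $\Psi\in\Omega(V)$, the lower $p\times p$ block $A_0$ of $\tilde A(\Psi)$ is positive-definite, and

$$\det\tilde A(\Psi)=\min\Psi\cdot\det A_0,\qquad\int e^{-(\Psi-\min\Psi)}du=c\,(\det A_0)^{-1/2}.$$

The constant $c$ depends only on $\eta$. Hence $\det\tilde A$ is invariant under all translations, first on $\Omega(V)$ and then on $V$. Also, $\tilde A(\Psi+K)$ is positive-definite for a large constant $K$.

Apply Lemma 4.2 to $\tilde A$ and the translations of $\mathbb R^p$. We obtain commuting nilpotent matrices $N_x=\sum_jx_jN_j$ such that, with $e_0=(1,0)$,

$$P(x)=\tilde A(P)\big[(e^{N_x}e_0)^{\otimes2}\big]\qquad(P\in V).\tag{4.4}$$

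The lemma, applied to $P=1$, also shows that $e^{N_x}$ preserves the first coordinate. So $N_x$ takes values in $\{0\}\times\mathbb R^p$.

The linear map $\iota(x)=N_xe_0$ is injective. Otherwise, by (4.4), a coercive element of $V$ would be constant on a line. Thus $\iota$ is an isomorphism onto $\{0\}\times\mathbb R^p$. Define a product by

$$\iota(xx')=N_xN_{x'}e_0 .$$

This is the known passage from an abelian affine action to an algebra; see [1]. Since the $N_x$ commute and are nilpotent, it is a nilpotent product. Finally, $e^{N_u}e_0=e_0+\iota(e^u-1)$, and (4.4) proves the theorem. ∎

*End of the proof of Theorem 2.5.* Assume (b), and take $\mathcal P$ from Theorem 3.1. For a nonempty finite subset of $\mathcal P$, let $V$ be the span of the functions $\psi(x+D_t\cdot)$ with $\psi$ in this subset. Choose a basis of $V$ among these functions. Its positive combinations form an open set of coercive polynomials satisfying (4.1). So $V$ is balanced.

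By Theorem 4.1, every element of $\mathcal P$ has degree at most $2p$. We can therefore choose the finite subset so that $\mathcal P\subset V$. Theorem 4.1 now gives a single product for which $\mathbb Z$ has the form (2.1) a.s. The matrix $\Gamma$ is positive-definite by coercivity, and $\sigma(\Gamma)=0$ by (b) and Lemma 2.3. ∎

## 5 Further reduction to mixed normality

We say that $\mathbb Z$ is *mixed normal* if it is proportional to $\exp(\Delta[u]-\frac12\Gamma[u^{\otimes2}])$, where $\Gamma$ is positive-definite and the conditional law of $\Delta$ given $\Gamma$ is $N(0,\Gamma)$. A loss function is *bowl-shaped* if its sublevel sets are symmetric and convex.

**Theorem 5.1.** *Suppose that [E1]–[E4] hold.*

*(I) If $p\le3$, or if all eigenvalues of $\Lambda$ have the same real part, then conditions (a)–(c) of Theorem 2.5 hold if and only if $\mathbb Z$ is mixed normal.*

*(II) For any $p$ and $\Lambda$, the MLE is efficient for all bounded continuous bowl-shaped losses if and only if $\mathbb Z$ is mixed normal.*

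In the situation of Proposition 2.2, the real parts are equal whenever the condition numbers of $a_T$ are bounded, as in (2.2) of [17]. Indeed, the matrices $t^\Lambda$ then have bounded condition numbers too.

*Proof.* First, if $\log\mathbb Z$ is quadratic in $u$, then $\mathbb Z$ is mixed normal. To see this, draw $x$ from $\pi$. By (2.2), $(\mathsf b(\pi),\Gamma)$ has the same law as $(\mathsf b(\pi)-x,\Gamma)$. So $\mathsf b(\pi)=\Gamma^{-1}\Delta$ has the conditional law $N(0,\Gamma^{-1})$.

(I) A mixed normal field satisfies (c) with the zero product. Conversely, assume (b), and take the space $V$ and the product from the end of Section 4. The case of equal real parts is contained in Theorem 4.1.

Let $p\le3$ and suppose that the product is nonzero. Denote the algebra by $\mathcal N$. For $\Psi\in\Omega(V)$, let $\Gamma_\Psi$ be the Hessian of $\Psi$ with respect to $y=e^u-1$. Letting $s\to\infty$ in (4.1) shows that $\mathsf b(e^{-\Psi})$ is the minimizer of $\Psi$. So $\sigma(\Gamma_\Psi)=0$ by Lemma 2.3.

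Suppose that $\dim\mathcal N/\mathcal N^2=1$. Choose a linear form $\xi$ that vanishes on $\mathcal N^3$ but not on $\mathcal N^2$. The symmetric form $Q(x,x')=\xi(xx')$ has rank one. Then $\xi(\sigma(\Gamma_\Psi))=\operatorname{tr}(\Gamma_\Psi^{-1}Q)\ne0$, a contradiction.

Otherwise $p=3$, $\dim\mathcal N^2=1$ and $\mathcal N^3=0$. Thus $xx'=Q(x,x')n$ for a vector $n\ne0$ and a symmetric matrix $Q\ne0$. Translation by $x$ sends $y$ to $y+Q(x,y)n$ plus a constant. Hence $\frac12\{\Psi(\cdot+x)+\Psi(\cdot-x)\}$ has the Hessian

$$\Gamma_\Psi+\Gamma_\Psi[n^{\otimes2}]\,(Qx)^{\otimes2}.$$

Choose a basis in which $\Gamma_\Psi=I$. We obtain

$$\operatorname{tr}\big((I+\epsilon(Qx)^{\otimes2})^{-1}Q\big)=0\qquad(\epsilon\ge0,\ x\in\mathbb R^3).$$

The derivative at $\epsilon=0$ gives $x^\star Q^3x=0$ for all $x$. So $Q=0$, again a contradiction.

(II) If $\mathbb Z$ is mixed normal, efficiency follows from [E2], Proposition 2.4 (b) and Anderson's lemma.

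Conversely, consider the losses $\omega(e\cdot u)$. Here $e$ ranges over a countable dense set of unit vectors. The function $\omega$ ranges over a countable family of bounded even $C^1$ functions, nonnegative and nondecreasing on $[0,\infty)$. We choose the family so that the derivatives span a dense subspace of the odd continuous functions vanishing at infinity. Enumerate these losses as $\ell_1,\ell_2,\dots$. By efficiency and Proposition 2.4,

$$E\Big[\min_{\mathsf M(\mathbb Z)}\sum_{j\le k}r_{\ell_j}\Big]\le\sum_{j\le k}R(\hat\theta^M,\ell_j)=E\Big[\sum_{j\le k}\inf r_{\ell_j}\Big]\qquad(k\ge1).$$

By compactness, almost surely some $a\in\mathsf M(\mathbb Z)$ minimizes every $r_{\ell_j}$ over $\mathbb R^p$. The first-order conditions are $\int\omega'(e\cdot(a-u))\pi(u)du=0$. They show that all projections of $\pi$, and hence $\pi$ itself, are symmetric about $a$. In particular $\mathsf b(\mathbb Z)=a$, and Theorem 2.5 applies.

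Up to a constant, $-\log\mathbb Z(a+u)=\frac12\Gamma'[(e^u-1)^{\otimes2}]$ for a positive-definite $\Gamma'$. This polynomial is even, so its cubic part vanishes: $\Gamma'[u,u^2]=0$ for all $u$.

Suppose that the product is nonzero, and take $x\ne0$ in the last nonzero power of $\mathcal N$. Then $x\in\mathcal N^2$ and $xu=0$ for all $u$. Differentiation in the direction $x$ gives $\Gamma'[x,u^2]=0$. The squares span $\mathcal N^2$, so $\Gamma'[x,x]=0$. This is impossible. ∎

The bound on the dimension in (I) is sharp.

**Theorem 5.2.** *For every $p\ge4$, there is a model with independent and identically distributed observations that satisfies [E1]–[E4] and $E[|\mathsf b(\mathbb Z)|^2]<\infty$, in which the MLE is efficient for quadratic loss and $\log\mathbb Z$ has degree four a.s.*

*Proof.* Let $p=4$ and identify $\mathbb R^4$ with $\mathbb C^2$. Define the product $(v,w)(v',w')=(0,vv')$. Then

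$$y=e^u-1=(v,\ w+v^2/2)\qquad\text{for }u=(v,w).$$

The maps $D_s(v,w)=(sv,s^2w)$ are automorphisms of this algebra. Let $q$ be the probability density proportional to $\exp(-|e^u-1|^2)$.

One observation is a marked Poisson process $(s_i,X_i)_i$. The points $s_i$ have intensity $s^{-2}ds$ on $(0,\infty)$, and

$$X_i=\theta-D_{s_i}^{-1}\varepsilon_i ,$$

where the $\varepsilon_i$ are independent with density $q$. The superposition of $T$ observations has intensity $Ts^{-2}ds$. Take $a_T=D_{1/T}$ and rename $s_i/T$ as $s_i$, which restores the intensity $s^{-2}ds$.

The vectors $\zeta_i=e^{\varepsilon_i}-1$ are standard complex Gaussian. Define complex linear maps by $B_iy=(1+\zeta_i)D_{s_i}y$. Then $\exp(\varepsilon_i+D_{s_i}u)-1=\zeta_i+B_iy$. Writing $*$ for the Hermitian adjoint, we have

$$\mathbb Z(u):=\prod_i\frac{q(\varepsilon_i+D_{s_i}u)}{q(\varepsilon_i)}=\exp\Big(-2\operatorname{Re}\Big\langle y,\sum_iB_i^*\zeta_i\Big\rangle-\Big\langle y,\sum_iB_i^*B_i\,y\Big\rangle\Big).\tag{5.1}$$

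Both series converge a.s. Indeed, $\sum s_i^2<\infty$ a.s., and $|B_i|\le c(1+|\zeta_i|)s_i$ for $s_i\le1$. Given $(s_i)$, the vectors $B_i^*\zeta_i$ are independent. They are centered, because $E[\langle\zeta_iz,\zeta_i\rangle]$ is the trace of multiplication by $z$, which is zero.

The product (5.1) is thus positive. By Kakutani's dichotomy, applied given $(s_i)$, the laws of the data are equivalent and (5.1) is their likelihood ratio.

Under $P_{T,h}$, the field $\mathbb Z_{T,h}$ has the law of $\mathbb Z$ restricted to $a_T^{-1}(\Theta-\theta_{T,h})$. These sets eventually contain every ball. This gives [E1] and [E2]. Condition [E3] follows from superposition of Poisson processes, and [E4] is clear.

The field (5.1) has the form (2.1) with a positive-definite Hermitian $\Gamma$. So $\log\mathbb Z$ has degree four in $u$. The law of $\xi\sim N(0,\Gamma^{-1})$ is invariant under multiplication by $\sqrt{-1}$. Hence

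$$\sigma(\Gamma)=E[\xi^2]=E[(\sqrt{-1}\,\xi)^2]=-\sigma(\Gamma),$$

and condition (c) of Theorem 2.5 holds.

To see that the optimal risk is finite, estimate $\theta$ by the mark $X_i$ of the largest point $s_i$. Its normalized error is $-D_{1/s_i}\varepsilon_i$, where $1/s_i$ is standard exponential, so its quadratic risk is finite. Proposition 2.4 (b) gives $E[|\mathsf b(\mathbb Z)|^2]<\infty$, and the MLE is efficient by Theorem 2.5.

For $p>4$, add to each observation an independent $N(\theta',I_{p-4})$ vector with unknown mean $\theta'$, and extend the product by zero. ∎
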